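# Mini-Batch Regression Descent: A Matching Lower Bound for Adaptive Rules in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch Regression Descent (RD) picks each update from the row space of the batch Jacobian by regressing the batch residuals on the batch Gram matrix. We determine how much can be gained by solving that regression differently. The setting is noiseless linear regression with a fresh Gaussian batch of size $m$ at each step. The covariance eigenvalues are of order $i^{-a}$ with $a>1$, and the risk carried by the target beyond coordinate $i$ is $O(i^{-b})$. For $0<b\le 2a-1$, RD with a suitable constant damping has expected risk $O(m^{-b}T^{-b/a})$ after $T$ steps. Our main result is a matching lower bound, with no logarithmic loss, for a power-law covariance with repeated eigenvalues in dimension at least a constant times $mT^{1/a}$. It holds with probability $9/10$ for every row-space method that sees the current batch only through its Gram matrix and residuals. Such a method may take steps of any length, remember all earlier batches, and know the target, the covariance and the horizon. The restriction on the current batch cannot be dropped: without it, a row-space method that knows the problem attains $O((mT)^{-b})$ at a prescribed horizon.

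## 1 INTRODUCTION

Singh et al. (2026) propose training a network through a sequence of small regressions. Their mini-batch method moves the parameters by $D^\top\gamma$, where $D$ is the batch Jacobian and $\gamma$ is a damped regression coefficient computed from $DD^\top$ and the residuals. They add a rule for adapting the damping, and suggest that other statistical techniques could be applied to the same regression. Their convergence theorems concern the full batch. They leave open both the rate of the mini-batch method and the benefit that a better regression rule could bring.

We settle these questions for a Gaussian model of the linearized network with a power-law spectrum. Three facts make the lower bound delicate:

1. With exact gradients, long steps accelerate gradient descent on quadratics. A proof therefore cannot assume that steps are short or that the risk decreases.
2. An adaptive rule chooses its step after seeing the batch, so the second moments of the iterates need not satisfy a linear recursion.
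3. The row-space constraint alone does not imply the bound at a fixed horizon, as we show by example.

The results are as follows. All of them concern fresh Gaussian batches.

1. With eigenvalue exponent $a>1$ and target exponent $0<b\le2a-1$, suitably damped RD attains risk $O(m^{-b}T^{-b/a})$ (Theorem 1).
2. On an explicit high-dimensional problem in this class, no rule that sees the current batch through its Gram matrix and residuals improves this rate (Theorem 2 and Corollary 1). This is the main result. It also shows that no adaptive step size improves the exponent of single-sample SGD on that problem.
3. A row-space method with full information can be polynomially faster at a chosen horizon. For $b<a$, it cannot be faster on average over time on the same problem (Theorem 3).
4. On that problem, with classical arithmetic costs, forming larger Gram matrices lowers the order of the total work exactly when $a>2$ (Proposition 1).

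## 2 RELATED WORK

RD is closely related to the Gram-Gauss-Newton method of Cai et al. (2019). Yudin and Gasnikov (2026) prove lower bounds for methods of Gauss-Newton type on nonlinear systems, where nonlinearity is the obstacle. Here the model is linear and the obstacle is sampling.

On a linear model, mini-batch RD is the regularized form of the affine projection algorithm (Ozeki and Umeda, 1984), also called regularized block Kaczmarz (Goldshlager et al., 2025). Dereziński and Rebrova (2024) show that block projections gain superlinearly from the block size when the spectrum decays. For constant-step SGD, power-law rates were obtained by Berthier et al. (2020) and Velikanov et al. (2023). The exponents in Theorem 1 are those suggested by these works, and its proof uses the convolution argument customary in that literature.

The closest negative results concern more restricted algorithms. Berthier et al. (2020) give lower bounds for a constant step. Yarotsky and Velikanov (2024) show that stationary linear methods with finite memory retain the exponent of plain gradient descent. In contrast, step schedules do accelerate the exact gradient method (Young, 1953), and they can double its power-law exponent (Velikanov and Yarotsky, 2024). Momentum, which leaves the current row space, can also accelerate stochastic methods (Varre and Flammarion, 2022; Dereziński et al., 2025; Ferbach et al., 2025).

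Lower bounds for general stochastic methods on noiseless regression typically count the directions that have not been observed (Chadha et al., 2021; Varre and Flammarion, 2022). On our problem, counting gives $(mT)^{-b}$, which is polynomially smaller than $m^{-b}T^{-b/a}$. To our knowledge, Theorem 2 is the first bound that gives the exponent $b/a$ for arbitrary adaptive steps of unrestricted length.

Theorem 3 uses two older ideas. Its first part extends the one-step projection argument of Strohmer and Vershynin (2009). Its second part uses the Riccati recursion for control with random coefficients (Athans et al., 1977), estimated in a way similar to the analysis of randomly pivoted Cholesky (Chen et al., 2025).

## 3 REGRESSION DESCENT AND ITS COMPETITORS

### 3.1 Preliminary

**Definition 1** (Streaming Regression Problem)**.** Let $x\sim N(0,\Sigma)$ in $\mathbb R^p$, where $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $\lambda_1\ge\dots\ge\lambda_p>0$. The label is $y=x^\top\theta^*$ and the model is $g(x,\theta)=x^\top\theta$. At step $k$, we draw $m$ fresh independent samples, which form the rows of the batch Jacobian $D_k$. Starting from a deterministic $\theta_0$, write

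$$e_k=\theta^*-\theta_k,\qquad R_k=D_ke_k,\qquad K_k=D_kD_k^\top,\qquad L_k=e_k^\top\Sigma e_k .$$

These are the error, the residuals, the Gram matrix and the population risk.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|e\|_P^2=e^\top Pe$. Constants $C_a$ depend only on $a$, and constants $C$ only on $a$ and $b$. Both may change between occurrences.

> **Algorithm 1: Mini-batch RD with constant damping**
>
> **Input:** $\theta_0$, batch size $m$, damping $c>0$
>
> **for** $k=0,\dots,T-1$ **do**
>
> &emsp; draw a batch and form $K_k$ and $R_k$
>
> &emsp; $\theta_{k+1}\leftarrow\theta_k+D_k^\top(K_k+mcI)^{-1}R_k$
>
> **return** $\theta_T$

### 3.2 Row-Space Methods and Gram Methods

**Definition 2** (Classes of Methods)**.** A *row-space method* makes updates

$$\theta_{k+1}=\theta_k+D_k^\top\gamma_k,$$

where $\gamma_k\in\mathbb R^m$ is a measurable function of $D_0,\dots,D_k$ and an independent random seed. It is a *Gram method* if $\gamma_k$ is a measurable function of $D_0,\dots,D_{k-1}$, $K_k$, $R_k$ and the seed. In both cases the functions may depend on $\Sigma$, $\theta^*$ and $T$.

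Gram methods include:

- RD with the adaptive damping of Singh et al. (2026, Section 6), which is computed from consecutive residual vectors;
- any penalized, truncated or robust regression of $R_k$ on $K_k$;
- SGD with any step schedule, Polyak steps, AdaGrad-Norm or a line search on the batch, since $\|D_k^\top R_k\|^2=R_k^\top K_kR_k$;
- any number of gradient or conjugate gradient iterations on the current batch.

Momentum, coordinatewise preconditioning, iterate averaging and replay of old batches generally fall outside both classes.

## 4 CONVERGENCE ANALYSIS

Let $B_j=\{i\le p:2^j\le i<2^{j+1}\}$ denote the $j$-th dyadic block of coordinates.

**Assumption 1** (Power Laws)**.** We have $\theta_0=0$, and for some $a>1$ and $b>0$:

1. $i^{-a}\le\lambda_i\le2^ai^{-a}$ for every $i$.
2. $\sum_{i\in B_j}\lambda_i(\theta_i^*)^2\le2^{-bj}$ for every $j$.

**Theorem 1** (Rate of Mini-Batch RD)**.** Let Assumption 1 hold with $b\le2a-1$. There is a constant $\Lambda_a\ge1$, depending only on $a$, such that for all $m,T\ge1$ and $c\ge\Lambda_am^{-a}$, Algorithm 1 satisfies

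$$\mathbb EL_T\le C\Big(\frac cT\Big)^{b/a},\qquad \mathbb E\|e_T\|^2\le\exp\Big(-\frac{T\lambda_p}{12(\lambda_p+c)}\Big)\|e_0\|^2 .$$

In particular, $c=\Lambda_am^{-a}$ gives $\mathbb EL_T\le Cm^{-b}T^{-b/a}$.

All proofs appear in the APPENDIX.

## 5 LOWER BOUND FOR GRAM METHODS

The lower bound needs a sequence of large eigenspaces. The rest of the spectrum is arbitrary.

**Assumption 2** (Nested Scales)**.** For some $a>1$ and $J\ge0$, there are mutually orthogonal subspaces $V_0,\dots,V_J$ such that $\Sigma$ acts on $V_j$ as multiplication by $\mu_j=2^{-aj}\mu_0$, and $\dim V_j=d_j=2^jd_0$. We write $P_j$ for the orthogonal projector onto $V_j$.

**Theorem 2** (Lower Bound)**.** For each $a>1$ there is a constant $C_a$ with the following property. Let Assumption 2 hold with $d_0\ge C_am$, and put

$$\rho=\min_{0\le j\le J}\mu_j\|P_je_0\|^2 .$$

For every Gram method, every $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,

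$$\min_{0\le k\le T}L_k\;\ge\;\Big(\frac\delta2\Big)^{12}\rho\,\exp\Big(-\frac{C_aT}{\delta}\cdot\frac{\mu_J}{\mu_0}\Big). \tag{1}$$

The proof tracks a weighted sum of the logarithms of the risks in the subspaces $V_j$. The residual vector shows only the sum of their contributions, so each subspace hides the others. As a result, a step that makes fast progress in a slow subspace must inject a large amount of relative noise into another subspace. The weights make this noise outweigh the progress, up to a bounded expected loss per step.

**Definition 3** (Staircase Problem)**.** Let $p+1$ be a power of two and $\theta_0=0$. Set $\lambda_i=2^{-aj}$ for $i\in B_j$, and take any $\theta^*$ with $\sum_{i\in B_j}\lambda_i(\theta_i^*)^2=2^{-bj}$ for every nonempty block.

This problem satisfies Assumption 1. Apart from the requirement that $p$ be large, it does not depend on $m$, $T$ or the method.

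**Corollary 1** (Matching Rates)**.** On the staircase problem, every Gram method satisfies each of the following with probability at least $9/10$:

1. If $p\ge CmT^{1/a}$, then $\min_{k\le T}L_k\ge C^{-1}m^{-b}T^{-b/a}$.
2. If $p\ge Cm$, then $L_T\ge C^{-1}p^{-b}\exp\big(-CT(m/p)^a\big)$.

For $b\le2a-1$, the first bound matches Theorem 1 up to a constant factor. The second matches the order $(m/p)^a$ of RD's linear rate. Both remain valid when independent noise is added to the labels, because a Gram method can generate that noise from its seed.

## 6 UNRESTRICTED ROW-SPACE METHODS

We now let the method read every entry of the current batch.

**Theorem 3** (Average Risk and Final Risk)**.**

1. Let $\Sigma$ and $\theta^*$ be arbitrary, with $p\ge2m+2$, and let $T\ge2$. Every row-space method satisfies
$$\frac1{2T}\sum_{k=1}^{2T}\mathbb EL_k\;\ge\;\frac18\sum_{i:\ \lambda_i\le\lambda_{2m+2}/T}\lambda_ie_{0,i}^2 . \tag{2}$$
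2. Under Assumption 1 with $b<2a$, for every $T\ge1$ there is a row-space method, depending on $\Sigma$, $\theta^*$ and $T$, with $\mathbb EL_T\le C(mT)^{-b}$.

On the staircase problem with $p\ge CmT^{1/a}$, the right side of (2) is at least $C^{-1}m^{-b}T^{-b/a}$. For $b<a$, averaging Theorem 1 over time shows that RD attains this order. RD is then optimal in average risk among all row-space methods.

The method in part 2 uses the target, so it is not a learning algorithm. Its purpose is to show that Theorem 2, which also allows knowledge of the target, is false for general row-space methods.

## 7 COMPUTATIONAL COMPLEXITY

Singh et al. (2026, Table 1) charge $m^2p+m^3$ operations per step. Our bounds determine when the saving in steps repays this cost.

**Proposition 1** (Cost to Reach a Given Risk)**.** Consider the staircase problem with $b\le2a-1$. Let $0<\varepsilon<1$, $m\le\varepsilon^{-1/b}$ and $p\ge C\varepsilon^{-1/b}$. Table 1 gives, up to constant factors, the least resources with which a Gram method reaches risk $\varepsilon$ with probability $1/2$. Algorithm 1 attains every entry.

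| Resource | Optimal order |
|---|---|
| Steps | $\varepsilon^{-a/b}\,m^{-a}$ |
| Samples | $\varepsilon^{-a/b}\,m^{1-a}$ |
| Operations, charged at $m^2p+m^3$ per step | $p\,\varepsilon^{-a/b}\,m^{2-a}$ |

Table 1: Optimal costs for Gram methods with batch size $m$.

Within this range, larger batches always reduce the order of the number of steps and samples. They reduce the order of the operation count exactly when $a>2$. The last row does not account for parallel hardware or for methods that avoid forming $K_k$.

## 8 DISCUSSION AND FUTURE WORK

On the Gaussian power-law class with $b\le2a-1$, changing the regression rule inside RD can improve only the constant in the worst-case rate. A better exponent requires a different use of the data, such as momentum, replay, or measurements of the current batch beyond $K_k$ and $R_k$.

The results do not cover changing features, multiple outputs or repeated passes over a finite dataset. The proof of Theorem 2 uses repeated eigenvalues, and we have not proved it for the exact sequence $\lambda_i=i^{-a}$. For $b>2a-1$ the lower bound still holds, but we do not claim that it is sharp.

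# Supplementary Materials

## 9 APPENDIX

The theorems are proved first, followed by the supporting lemmas. Lemmas 1–3 are used for the lower bound and Lemmas 4–5 for the upper bounds.

### Proof of Theorem 1

Define

$$q_i=\frac{\lambda_i}c,\qquad \pi_i=\frac{q_i}{1+q_i},\qquad v_i=\frac{q_i}{(1+q_i)^2}.$$

One step maps $e$ to $(I-\Pi)e$, where $\Pi=D^\top(DD^\top+mcI)^{-1}D$. Let $Q_{ij}=\mathbb E[(I-\Pi)_{ij}^2]$ and $u_k(i)=\mathbb Ee_{k,i}^2$.

Changing the sign of a column of $D$ preserves its law and conjugates $\Pi$ by a diagonal sign matrix. Hence $\mathbb E\Pi$ is diagonal, and $\mathbb E[(I-\Pi)_{ij}(I-\Pi)_{il}]=0$ for $j\ne l$. It follows that $u_{k+1}=Qu_k$.

Put $F_k=\sum_iv_iu_k(i)$. By Lemma 4,

$$u_k(i)\le Q_{ii}^ku_0(i)+\frac{C_a}m\,v_i\sum_{l<k}Q_{ii}^{k-1-l}F_l, \tag{3}$$

and

$$Q_{ii}^k\le\exp(-k\pi_i/12)\le\frac{576}{(1+k\pi_i)^2}=\frac{576(1+q_i)^2}{(1+(k+1)q_i)^2}.$$

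Let $\nu=2-1/a>1$. Lemma 5 with $t=(k+1)/c$ gives

$$f_k:=\sum_iv_iQ_{ii}^ku_0(i)\le\frac Cc\Big(\frac c{k+1}\Big)^{b/a},\qquad \sum_i\pi_i^2Q_{ii}^k\le\frac{C_a\,c^{-1/a}}{(k+1)^\nu}. \tag{4}$$

Multiply (3) by $v_i$ and sum over $i$. Since $v_i\le\pi_i$,

$$F_k\le f_k+\frac{C_a}{mc^{1/a}}\sum_{l<k}(k-l)^{-\nu}F_l .$$

We have $mc^{1/a}\ge\Lambda_a^{1/a}$ and $b/a\le\nu$. If $\Lambda_a$ is large enough, the convolution bound in Lemma 5 and induction on $k$ yield

$$F_k\le\frac Cc\Big(\frac c{k+1}\Big)^{b/a}.$$

Next multiply (3) by $\lambda_i=cq_i$ and sum. Using $q_iv_i=\pi_i^2$ and $q_iQ_{ii}\le C_av_i$, we obtain

$$\mathbb EL_T\le C_a\,cf_{T-1}+\frac{C_a\,c}{mc^{1/a}}\sum_{l<T}(T-l)^{-\nu}F_l\le C\Big(\frac cT\Big)^{b/a}.$$

The second assertion follows from $(I-\Pi)^2\preceq I-\Pi$ and $\mathbb E\Pi\succeq(\pi_p/12)I$. ∎

### Proof of Theorem 2

We may assume $\rho>0$. Rescaling the features preserves the class of Gram methods and multiplies $L_k$ and $\rho$ by the same factor. We may therefore take $\mu_0=1$. Define

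$$w_j=2^{(a-1/4)j}\ \ (j<J),\qquad w_J=2^{aJ},\qquad W=\sum_{j=0}^Jw_j,$$

$$\Psi_k=\frac1W\sum_{j=0}^Jw_j\log\big(\mu_j\|P_je_k\|^2\big).$$

Then $\log L_k\ge\Psi_k$ and $\Psi_0\ge\log\rho$.

Let $\mathcal F_k$ be generated by the seed and $D_0,\dots,D_{k-1}$. By Lemma 1, every $\Psi_k$ is finite almost surely, and there are $\mathcal F_{k+1}$-measurable variables $N_k$ and $\Xi_k\ge0$ with

$$\Psi_{k+1}-\Psi_k\ge-N_k-\frac{\Xi_k}W,\qquad \mathbb E[\exp(N_k/12)\mid\mathcal F_k]\le1,\qquad \mathbb E[\Xi_k\mid\mathcal F_k]\le C_a. \tag{5}$$

The process $\exp\big(\frac1{12}\sum_{l<k}N_l\big)$ is a nonnegative supermartingale starting at $1$. By its maximal inequality, with probability at least $1-\delta/2$,

$$\sum_{l<k}N_l\le12\log(2/\delta)\quad\text{for all }k.$$

By Markov's inequality, $\sum_{l<T}\Xi_l\le2C_aT/\delta$ with probability at least $1-\delta/2$. When both events occur, every $k\le T$ satisfies

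$$\log L_k\ge\log\rho-12\log(2/\delta)-\frac{2C_aT}{\delta W}.$$

Since $W\ge2^{aJ}=\mu_0/\mu_J$, this proves (1). ∎

### Proof of Corollary 1

Let $j_0$ be the least integer with $2^{j_0}\ge C_am$, where $C_a$ is the constant of Theorem 2. Let $V_j$ be spanned by the coordinates in $B_{j_0+j}$. Assumption 2 holds whenever these blocks exist up to index $J$, and then $\rho=2^{-b(j_0+J)}$.

Apply Theorem 2 with $\delta=1/10$. For part 1, take $J=\lceil a^{-1}\log_2T\rceil$. The required blocks exist because $p\ge CmT^{1/a}$. For part 2, take the largest available $J$, so that $2^{-aJ}\le C(m/p)^a$ and $\rho\ge p^{-b}$. ∎

### Proof of Theorem 3

*Part 1.* Put $\bar\lambda=\lambda_{2m+2}$ and $P=\operatorname{diag}(\min\{\bar\lambda,T\lambda_i\})$. For every $\gamma$,

$$\|e-D^\top\gamma\|_P^2\ge\|e\|_P^2-e^\top PD^\top(DPD^\top)^{-1}DPe .$$

The matrix $M=\mathbb E[PD^\top(DPD^\top)^{-1}DP]$ satisfies $M\preceq P$ and is diagonal by sign symmetry.

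Fix $i$ and retain only the columns $l\le2m+2$ with $l\ne i$. This gives $DPD^\top\succeq\bar\lambda^2A$, where $A$ is a standard $m\times m$ Wishart matrix with at least $2m+1$ degrees of freedom, independent of column $i$. Since $\mathbb E\operatorname{tr}A^{-1}\le1$,

$$M_{ii}\le P_{ii}^2\lambda_i/\bar\lambda^2\le\lambda_i .$$

We may assume that all the expected risks in (2) are finite. Let $S$ be the sum on its right side. The preceding bounds give

$$\mathbb E\|e_1\|_P^2\ge(T-1)S,\qquad \mathbb E\|e_{k+1}\|_P^2\ge\mathbb E\|e_k\|_P^2-\mathbb EL_k .$$

Also $\|e_k\|_P^2\le TL_k$. Hence, for $T<k\le2T$,

$$(T-1)S\le\sum_{l=1}^{k-1}\mathbb EL_l+T\,\mathbb EL_k .$$

Averaging over these $T$ values of $k$ gives $(T-1)S\le2\sum_{l=1}^{2T}\mathbb EL_l$. As $T-1\ge T/2$, this implies (2).

*Part 2.* For $p=1$ one step suffices, so assume $p\ge2$. Define positive diagonal matrices by

$$P^{(0)}=\Sigma,\qquad P^{(t+1)}=P^{(t)}-\mathbb E\,\frac{P^{(t)}xx^\top P^{(t)}}{x^\top P^{(t)}x}.$$

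Process the $n=mT$ rows one at a time. When the current row is $x$ and $t$ rows remain after it, move along $x$ to minimize $\|e\|^2_{P^{(t)}}$. The moves within a batch sum to a vector in its row space, so this is a row-space method. Backward induction gives $\mathbb EL_T=\|e_0\|^2_{P^{(n)}}$.

Write $M_i^{(t)}=\lambda_iP_{ii}^{(t)}$ and $\tau_t=\sum_iM_i^{(t)}$. With independent standard normals $z_l$,

$$M_i^{(t+1)}=M_i^{(t)}-\big(M_i^{(t)}\big)^2\,\mathbb E\frac{z_i^2}{\sum_lM_l^{(t)}z_l^2}.$$

By Cauchy-Schwarz, the expectation is at least $1/(\tau_t+2M_i^{(t)})\ge1/(3\tau_t)$. Consequently $1/M_i^{(t+1)}\ge1/M_i^{(t)}+1/(3\tau_t)$, and

$$1/M_i^{(t)}\ge\lambda_i^{-2}+s_t,\qquad s_t=\sum_{l<t}\frac1{3\tau_l}.$$

We have $s_1\ge1/C_a$. For $t\ge1$, Lemma 5 gives

$$\tau_t\le s_t^{-1}\sum_i\min\{1,\sqrt{s_t}\,\lambda_i\}^2\le C_as_t^{-1+1/(2a)}.$$

Thus $s_{t+1}\ge s_t+s_t^{1-1/(2a)}/C_a$. Since $s_t\ge s_1$, the quantity $s_t^{1/(2a)}$ increases by at least $1/C_a$ at each step. Therefore $s_n\ge n^{2a}/C_a$, and Lemma 5 yields

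$$\mathbb EL_T\le\sum_i\frac{\lambda_i(\theta_i^*)^2}{1+s_n\lambda_i^2}\le2\sum_i\frac{\lambda_i(\theta_i^*)^2}{(1+\sqrt{s_n}\,\lambda_i)^2}\le Cn^{-b}.\qquad∎$$

### Proof of Proposition 1

Theorem 1 and Markov's inequality give the upper bound on the number of steps.

For the lower bound, apply Corollary 1 with $T=\lfloor\varepsilon^{-a/b}m^{-a}/C\rfloor$ for a sufficiently large $C$. Its dimension condition follows from $p\ge C\varepsilon^{-1/b}$. If this $T$ is zero, it suffices that one step is necessary, because $L_0\ge1>\varepsilon$.

Multiplying the number of steps by $m$ and by $m^2p+m^3$ gives the other two rows, since $m\le p$. ∎

### Notation for Lemmas 1–3

Assume the hypotheses of Theorem 2, with $\mu_0=1$. Condition throughout on $\mathcal F_k$, and suppose that $h_j=P_je_k$ is nonzero for every $j$.

Let $X_j$ be the $m\times d_j$ block of $D_k$ in an orthonormal basis of $V_j$, and let $X_\perp$ be the remaining block. Define

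$$H_j=X_jX_j^\top,\qquad \omega_j=H_j^{-1/2}X_jh_j/\|h_j\| .$$

By rotational invariance, $\omega_j$ is independent of $H_j$ and has the law of the first $m$ coordinates of a uniform unit vector in $\mathbb R^{d_j}$. Its density on the unit ball is proportional to

$$(1-\|\omega\|^2)^{(d_j-m-2)/2}. \tag{6}$$

Different blocks are independent.

Let $\mathcal O$ be generated by $X_\perp$, the matrices $H_0,\dots,H_J$, and the vector $S=\sum_jX_jh_j$. Both $K_k$ and $R_k$ are $\mathcal O$-measurable, and hence so is $\gamma=\gamma_k$. This is the only use of the restriction to Gram methods. Write $\hat{\mathbb E}=\mathbb E[\,\cdot\mid\mathcal O]$, and set

$$\xi_j=\frac{\|H_j^{1/2}\gamma\|}{\|h_j\|},\qquad s_j=\frac{\gamma^\top X_jh_j}{\|h_j\|^2},$$

$$\alpha_j=\frac{\|H_j\|}{\mu_jd_j},\qquad \beta_j=\mu_jd_j\|H_j^{-1}\|,\qquad \zeta_j=\frac{2^{j/2}\|\omega_j\|}{1-\|\omega_j\|},\qquad \hat\zeta_j=\hat{\mathbb E}\zeta_j .$$

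Note that $|s_j|\le\xi_j\|\omega_j\|$ and that $\xi_j$ is $\mathcal O$-measurable.

**Lemma 1** (One-Step Potential Bound)**.** Almost surely $P_je_{k+1}\ne0$ for every $j$, and there are variables $N_k$ and $\Xi_k\ge0$ satisfying (5).

*Proof.* Put $G_j=\log(1+\xi_j^2)$, $G=\sum_jw_jG_j$ and $\eta_j=2s_j/(1+\xi_j^2)$. Then

$$\frac{\|P_je_{k+1}\|^2}{\|h_j\|^2}=1-2s_j+\xi_j^2=(1+\xi_j^2)(1-\eta_j).$$

Moreover,

$$|\eta_j|\le\|\omega_j\|<1,\qquad \eta_j^2\le4\|\omega_j\|^2G_j, \tag{7}$$

where the last inequality uses $y/(1+y)\le\log(1+y)$. In particular, $P_je_{k+1}\ne0$.

*Step 1: expanding the logarithm.* We use $\log(1-\eta)\ge-\eta-\eta^2/(1-\eta)$.

If $\|\omega_j\|\le1/4$, then (7) gives $\eta_j^2/(1-\eta_j)\le G_j/3$. Otherwise $2^{-j/2}\zeta_j>1/3$, and

$$\frac{\eta_j^2}{1-\eta_j}\le2^{-j/2}\zeta_j\le\big(3\cdot2^{-j/2}\zeta_j\big)^{4a}.$$

Since $w_j\le2^{aj}$, summing over $j$ gives

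$$W(\Psi_{k+1}-\Psi_k)\ge\frac23G-\sum_jw_j\eta_j-3^{4a}\sum_j2^{-aj}\zeta_j^{4a}. \tag{8}$$

*Step 2: bounding the conditional drift.* Put $t_r=2^{(a-1/4)r}$, so that $t_r\le w_r$, and let $\epsilon=1/(8a-2)$. Then

$$2^{(a-1/2)r}=2^{-r/8}t_r^{1-\epsilon}.$$

Define

$$Z=2^{a+3}\Big(\sum_jw_j\mu_j\alpha_j\Big)\Big(\sum_r2^{-r/8}\beta_r\hat\zeta_r\Big)+\sum_r2^{-r/8}\hat\zeta_r .$$

We claim that

$$\Big|\sum_jw_j\hat{\mathbb E}\eta_j\Big|\le Z(1+G)^{1-\epsilon}. \tag{9}$$

Suppose first that $G\le t_J$. Let $r$ be the least index with $G\le t_r$. Then $G_r\le G/w_r\le1$, so $\xi_r\le2$. Minimality of $r$ gives $t_r\le2^a(1+G)$. By Lemma 2, the left side of (9) is at most

$$2\sum_jw_j|\hat{\mathbb E}s_j|\le8\Big(\sum_jw_j\mu_j\alpha_j\Big)2^{-r/8}\beta_r\hat\zeta_r\,t_r^{1-\epsilon},$$

which proves (9) in this case.

Suppose instead that $G>t_J$. By (7), the left side of (9) is at most

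$$\sum_j2^{(a-1/2)j}\hat\zeta_j=\sum_j2^{-j/8}\hat\zeta_j\,t_j^{1-\epsilon}\le G^{1-\epsilon}\sum_j2^{-j/8}\hat\zeta_j .$$

This proves the claim.

Considering separately the cases $3Z\le(1+G)^\epsilon$ and $3Z>(1+G)^\epsilon$, we obtain

$$Z(1+G)^{1-\epsilon}\le\frac{1+G}3+(3Z)^{1/\epsilon}. \tag{10}$$

*Step 3: defining the two error terms.* Set

$$\Xi_k=\frac13+(3Z)^{1/\epsilon}+3^{4a}\sum_j2^{-aj}\zeta_j^{4a},$$

$$Y=\frac1W\sum_jw_j(\eta_j-\hat{\mathbb E}\eta_j),\qquad N_k=Y-\frac G{3W}.$$

Inequalities (8)–(10) give the first assertion in (5).

We have $\sum_jw_j\mu_j\le1+\sum_{j\ge0}2^{-j/4}$. Lemma 3, conditional Jensen, and the inequalities of Hölder and Minkowski therefore bound the $L^{8a}$ norm of $Z$ by $C_a$, uniformly in $J$. Since $1/\epsilon\le8a$, it follows that $\mathbb E\Xi_k\le C_a$.

Finally, $|Y|\le2$ and $\hat{\mathbb E}Y=0$. By convexity and (7),

$$\hat{\mathbb E}Y^2\le\frac1W\sum_jw_j\hat{\mathbb E}\eta_j^2\le\frac{4G}W .$$

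Using $\exp(y)\le1+y+y^2$ for $|y|\le1$, we get

$$\hat{\mathbb E}\exp(Y/12)\le\exp\Big(\frac G{36W}\Big).$$

As $G$ is $\mathcal O$-measurable, this says that $\hat{\mathbb E}\exp(N_k/12)\le1$. ∎

**Lemma 2** (Each Subspace Hides the Others)**.** Almost surely, for all $j,r\in\{0,\dots,J\}$,

$$|\hat{\mathbb E}s_j|\le2\mu_j\alpha_j\cdot2^{(a-1/2)r}\,\xi_r\beta_r\hat\zeta_r .$$

*Proof.* We integrate by parts twice, in the manner of Stein (1981). Define

$$\sigma_j=\frac{1-\|\omega_j\|^2}{d_j-m},\qquad \psi_r=\frac{(d_r-m-2)\,H_r^{-1/2}\omega_r}{\|h_r\|\,(1-\|\omega_r\|^2)} .$$

For the density (6) and a smooth function $f$,

$$\mathbb E[\omega_jf]=\mathbb E[\sigma_j\nabla_{\omega_j}f],\qquad \mathbb E[\nabla_{\omega_r}f]=\mathbb E\Big[\frac{(d_r-m-2)\,\omega_r}{1-\|\omega_r\|^2}f\Big].$$

The boundary terms vanish because $d_0>m+2$.

Condition on $X_\perp$ and all the $H_j$, so that $S=\sum_j\|h_j\|H_j^{1/2}\omega_j$. Let $\phi$ be smooth and compactly supported, and let $r\ne j$. Apply the first identity in $\omega_j$ and then the second in $\omega_r$. Since $\sigma_j$ does not depend on $\omega_r$,

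$$\mathbb E[X_jh_j\,\phi(S)]=\|h_j\|^2H_j\,\mathbb E[\sigma_j(\nabla\phi)(S)]=\|h_j\|^2H_j\,\mathbb E[\sigma_j\psi_r\,\phi(S)].$$

Thus $\hat{\mathbb E}[X_jh_j]=\|h_j\|^2H_j\,\hat{\mathbb E}[\sigma_j\psi_r]$. For $r=j$, the definitions directly give

$$X_jh_j=\|h_j\|^2H_j\,\frac{1-\|\omega_j\|^2}{d_j-m-2}\,\psi_j .$$

In both cases, using $d_j-m-2\ge d_j/2$,

$$|\hat{\mathbb E}s_j|\le2\mu_j\alpha_j\,\|\gamma\|\,\hat{\mathbb E}\|\psi_r\| .$$

It remains to multiply the two estimates

$$\|\gamma\|\le\xi_r\|h_r\|\,\|H_r^{-1}\|^{1/2},\qquad \hat{\mathbb E}\|\psi_r\|\le\frac{d_r\|H_r^{-1}\|^{1/2}}{\|h_r\|}\,2^{-r/2}\hat\zeta_r,$$

and substitute $d_r\|H_r^{-1}\|=2^{ar}\beta_r$. ∎

**Lemma 3** (Moment Bounds)**.** If $d_0/m$ exceeds a constant depending only on $a$, then $\alpha_j$, $\beta_j$ and $\zeta_j$ have $L^{24a}$ norms at most $C_a$, uniformly in $j$ and $m$.

*Proof.* Write $d=d_j$. The matrix $A=X_j/\sqrt{\mu_j}$ is standard Gaussian of size $m\times d$. We use the known bounds

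$$\mathbb P\big(\|A\|>\sqrt d+\sqrt m+t\big)\le\exp(-t^2/2)\qquad(t\ge0),$$

$$\mathbb P\Big(\|A^\dagger\|\ge\frac{\exp(1)\sqrt d}{d-m+1}\,t\Big)\le t^{-(d-m+1)}\qquad(t\ge1,\ m\ge2,\ d-m\ge4).$$

The first is in Davidson and Szarek (2001), and the second in Halko et al. (2011, Proposition 10.4). They bound the moments of $\alpha_j=\|A\|^2/d$ and $\beta_j=d\|A^\dagger\|^2$. When $m=1$, the variable $\beta_j$ is $d/\chi_d^2$, whose moments are explicit and bounded for large $d$.

The variable $F=\|\omega_j\|^2/(1-\|\omega_j\|^2)$ is a ratio of independent $\chi_m^2$ and $\chi_{d-m}^2$ variables. Its $L^{24a}$ norm is therefore at most $C_am/d\le C_a2^{-j}$. Finally, $\zeta_j\le2^{j/2}(\sqrt F+2F)$. ∎

**Lemma 4** (One Step of RD)**.** Let Assumption 1 hold and let $c\ge\Lambda m^{-a}$, where $\Lambda\ge1$ is sufficiently large in terms of $a$. In the notation of the proof of Theorem 1,

$$\mathbb E\Pi_{ii}\ge\frac{\pi_i}{12},\qquad Q_{ii}\le\min\Big\{1-\frac{\pi_i}{12},\ \frac{C_a}{(1+q_i)^2}\Big\},\qquad Q_{ij}\le\frac{C_av_iv_j}m\quad(i\ne j).$$

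The constant $C_a$ does not depend on $\Lambda$.

*Proof.* We use the following result of Koltchinskii and Lounici (2017). Let $\hat\Gamma$ be the empirical covariance of $m$ independent $N(0,\Gamma)$ vectors, and put $r=\operatorname{tr}\Gamma/\|\Gamma\|$. For $t\ge1$, with probability at least $1-\exp(-t)$,

$$\|\hat\Gamma-\Gamma\|\le C_0\|\Gamma\|\max\big\{\sqrt{r/m},\ r/m,\ \sqrt{t/m},\ t/m\big\},$$

where $C_0$ is absolute. Hence there is an absolute $\epsilon_0\in(0,1/2]$ such that $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma\le\epsilon_0m$ imply

$$\mathbb P\big(\|\hat\Gamma-\Gamma\|>1/2\big)\le\exp(1-\epsilon_0m).$$

Apply this to $(\Sigma+cI)^{-1/2}x$, whose covariance is $\Gamma=\operatorname{diag}(\pi_i)$. By Lemma 5, $\sum_i\pi_i\le C_ac^{-1/a}\le\epsilon_0m$ for large $\Lambda$. Since $I-\Pi=c(D^\top D/m+cI)^{-1}$, we have

$$I-\Pi\preceq2\operatorname{diag}\big((1+q_i)^{-1}\big) \tag{11}$$

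outside an event $\mathcal B$ of probability at most $\exp(1-\epsilon_0m)$. Also $q_1\le2^am^a$, so

$$(1+q_1)^4\sqrt{\mathbb P(\mathcal B)}\le C_a. \tag{12}$$

Together with $0\preceq I-\Pi\preceq I$, these bounds give $Q_{ii}\le C_a(1+q_i)^{-2}$.

Let $Y_i$ be column $i$ of $D$, and set

$$g=Y_i^\top\Big(mcI+\sum_{l\ne i}Y_lY_l^\top\Big)^{-1}Y_i .$$

Then $\Pi_{ii}=g/(1+g)$. Concavity of $A\mapsto\operatorname{tr}A(A+cI)^{-1}$ gives

$$\mathbb Eg\ge q_i\Big(1-\frac1m\sum_l\pi_l\Big)\ge\frac{q_i}2 .$$

Since $g\le\|Y_i\|^2/(mc)$, we also have $\mathbb Eg\le q_i$ and $\mathbb Eg^2\le3q_i^2$. By Cauchy-Schwarz,

$$\mathbb E\Pi_{ii}\ge\frac{(\mathbb Eg)^2}{\mathbb Eg+\mathbb Eg^2}\ge\frac{\pi_i}{12}.$$

Hence $Q_{ii}\le1-\mathbb E\Pi_{ii}\le1-\pi_i/12$.

For $i\ne j$, put $A=(mcI+\sum_{l\ne i,j}Y_lY_l^\top)^{-1}$ and $z=Y_i^\top AY_j$. By the Schur complement formula, the $\{i,j\}$ principal block of $I-\Pi$ is

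$$U=\big(I_2+[Y_i,Y_j]^\top A\,[Y_i,Y_j]\big)^{-1}.$$

Its off-diagonal entry is $-z\det U$. Independence and $\|A\|\le1/(mc)$ give

$$\mathbb Ez^2\le\frac{q_iq_j}m,\qquad \mathbb Ez^4\le\frac{9q_i^2q_j^2}{m^2}.$$

We always have $\det U\le1$. Outside $\mathcal B$, inequality (11) gives $\det U\le4/((1+q_i)(1+q_j))$. Therefore

$$Q_{ij}\le\frac{16v_iv_j}m+\frac{3q_iq_j}m\sqrt{\mathbb P(\mathcal B)}\le\frac{C_av_iv_j}m,$$

where the last step uses (12). ∎

**Lemma 5** (Elementary Sums)**.** Under Assumption 1 with $b<2a$, every $t>0$ satisfies

$$\sum_i\min\{1,t\lambda_i\}\le C_at^{1/a},\qquad \sum_i\frac{\lambda_i(\theta_i^*)^2}{(1+t\lambda_i)^2}\le Ct^{-b/a}.$$

For $\nu=2-1/a$ and $0\le s\le\nu$,

$$\sum_{l=0}^{k-1}(k-l)^{-\nu}(l+1)^{-s}\le C_a(k+1)^{-s}.$$

*Proof.* The first sum is at most

$$\int_0^\infty\min\{1,t(2/y)^a\}\,dy=\frac{2a}{a-1}\,t^{1/a}.$$

The second is at most $\sum_{j\ge0}2^{-bj}\min\{1,2^{2a(j+1)}t^{-2}\}$. Splitting at $2^j=t^{1/a}$ leaves two geometric series, each bounded by $Ct^{-b/a}$.

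For the third, let $n=\min\{k-l,l+1\}$. The larger of these two numbers is at least $(k+1)/2$. Since $s\le\nu$, the corresponding term is at most $2^s(k+1)^{-s}n^{-\nu}$. Each value of $n$ occurs at most twice, and $\sum_nn^{-\nu}$ converges. ∎
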